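# Cycling and optimal caps in the line search filter approach for the system of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nie, Lai, Zhu and Zhang solve nonlinear equations by a line search filter method in which, at every iteration, the $n_0$ largest residuals form the objective and the other equations are constraints. We show that their global convergence theorem is false. With any grouping rule that is a symmetric function of the current residual, the method can cycle on a square system whose Jacobian is Lipschitz and uniformly nonsingular.

We then determine what a cap on the constraint violation can achieve on such systems. The cap may be any function of the current residual norm, and the starting point must satisfy it. We use Newton directions and step halving, fix the dimension, and take $n_0\ge2$. If $h$ is the Kantorovich number of the starting point, the best cap gives $\Theta(h^2)$ iterations in the worst case. Deleting the filter improves this to $\Theta(h^{4/3})$. Damped Newton, which does not split the equations, needs only $O(h)$.

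*Keywords:* System of nonlinear equations; Filter method; Line search; Cycling; Worst-case complexity

## 1. Introduction

We consider the system of nonlinear equations

$$c_i(x)=0,\qquad i=1,2,\dots,n, \tag{1.1}$$

where $x\in R^n$ and $c:R^n\to R^n$ has Jacobian $J$. All norms are Euclidean. Three ways of treating (1.1) are relevant here.

The first is Newton's method, whose step $s_k$ at $x_k$ solves

$$c(x_k)+J(x_k)s_k=0. \tag{1.2}$$

The second adds a line search on $\|c(x)\|^2$. This can fail near singular Jacobians, as Powell [2] and Byrd, Marazzi and Nocedal [3] showed. But suppose that $\|J^{-1}\|\le1/\mu$ and $J$ is $L$-Lipschitz, and let $h=L\|c(x_0)\|/\mu^2$ be the Kantorovich number. Then damped Newton reaches the region of quadratic convergence in $O(h)$ iterations; see Polyak and Tremba [4].

The third, due to Nie [5], divides the indices into two groups $S_1,S_2$ and takes a step for the problem

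$$\text{minimize }\sum_{i\in S_1}c_i^2(x)\qquad\text{subject to } c_j(x)=0,\quad j\in S_2. \tag{1.3}$$

Nie, Lai, Zhu and Zhang [1] regroup at every iteration, placing the $n_0$ largest residuals in $S_1$. They judge steps by the filter of Fletcher and Leyffer [6], in the line search form of Wächter and Biegler [7]. Their Theorem 2 asserts global convergence. Jin and Wang [8] later proposed regrouping less often, to save computation.

We ask how far the convergence claim of [1] can be sustained. Without a safeguard it fails, and no other symmetric grouping rule rescues it. The safeguard available in [6,7] is a constant upper bound on the constraint violation. Bounds that vary during the run are used by Bielschowsky and Gomes [9] and by Gould and Toint [10]. We allow any dependence on the current residual norm.

**Definition 1.** A *cap* is a function $\eta:(0,\infty)\to(0,\infty]$. A step from $x_k$ respects the cap if it does not raise $\sum_{j\in S_2}c_j^2$ to a value above $\eta(\|c(x_k)\|)$.

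A loose cap permits cycles, and a tight cap forces short steps. We find the order of the best compromise. The table gives worst-case iteration counts on the class above. It assumes fixed $2\le n_0\le n-1$, Newton directions, step halving, and starting points that satisfy the cap.

| Method | Order of a best cap (when $L=\mu^2$) | Iterations |
|---|---|---|
| Regrouping and filter, no cap | – | can cycle |
| Regrouping and filter, best cap | constant | $\Theta(h^2)$ |
| Regrouping, no filter, best cap | $\lVert c\rVert^{4/3}$ | $\Theta(h^{4/3})$ |
| Damped Newton (known) | – | $O(h)$ |

The closest earlier examples are the cycles caused by a changing merit function: Chamberlain's [11] for changing penalty weights, and Ascher and Osborne's [12] for the natural criterion function. Yudin and Gasnikov [13] give lower bounds for nonlinear systems in an oracle model. Our bounds instead measure the loss caused by a particular globalization, and we know of no earlier bounds of this kind for regrouping. Prescribing the iterates and then fitting a function to them is a familiar technique; see [14]. Our slow example is a version of Rosenbrock's parabolic valley.

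Section 2 states the algorithms. Section 3 proves the cycling theorems and the matching bounds. Section 4 contains remarks and a polynomial counterexample that can be checked by hand.

## 2. Capped line search algorithms for the system of nonlinear equations

Write $r_k=c(x_k)$, $\rho_k=\|r_k\|$ and $r_k(\alpha)=c(x_k+\alpha s_k)$. Fix $1\le n_0\le n-1$. Unless stated otherwise we use the *sorting rule* of [1]: $S_1^k$ contains $n_0$ indices with the largest $|c_i(x_k)|$, and $S_2^k$ contains the rest. Set

$$m_k(\alpha)=\sum_{i\in S_1^k}r_k(\alpha)_i^2,\qquad \theta_k(\alpha)=\sum_{i\in S_2^k}r_k(\alpha)_i^2,$$

and $m_k=m_k(0)$, $\theta_k=\theta_k(0)$. A trial point is thus measured with the groups of the current iterate.

Let $J_1,J_2$ be the corresponding row blocks of $J(x_k)$, and let $g_k=2J_1^Tc_{S_1}(x_k)$. The direction in [1] solves

$$\begin{bmatrix}B_k&J_2^T\\ J_2&0\end{bmatrix}\begin{bmatrix}s_k\\ \lambda_k^+\end{bmatrix}=-\begin{bmatrix}g_k\\ c_{S_2}(x_k)\end{bmatrix}, \tag{2.4}$$

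where $B_k$ is the Hessian of the Lagrangian of (1.3) or an approximation to it. We take the Gauss–Newton matrix $B_k=2J_1^TJ_1$. If $J(x_k)$ is nonsingular, the unique solution of (2.4) is the Newton step (1.2) with $\lambda_k^+=0$, and $g_k^Ts_k=-2m_k$.

Fix $\delta>0$, $\tau\in(0,\frac12)$ and $\gamma_\theta,\gamma_m\in(0,1)$. The switching condition and the Armijo condition of [1] become

$$2\alpha^2m_k>\delta\theta_k, \tag{2.5}$$

$$m_k(\alpha)\le(1-2\tau\alpha)m_k. \tag{2.6}$$

The further condition [1, (2.9)] follows from (2.6). The region that an iteration may add to the filter is

$$D_k=\{(\theta,m)\in[0,\infty)^2:\ \theta\ge(1-\gamma_\theta)\theta_k,\ m\ge m_k-\gamma_m\theta_k\}.$$

The least permitted step size is $\alpha_k^{\min}=\min\{\gamma_\theta,\gamma_m\theta_k/(2m_k)\}$. The cap test is

$$\theta_k(\alpha)\le\max\{\theta_k,\eta(\rho_k)\}. \tag{2.7}$$

**Algorithm F.** (*Regrouping with a filter*)

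*Step 0.* Choose $x_0$ with $\theta_0\le\eta(\rho_0)$. Set $\mathcal F_0=\emptyset$ and $k=0$.

*Step 1.* If $\rho_k=0$, stop. Form the groups, compute $s_k$, and set $\alpha=1$.

*Step 2.* If $\alpha<\alpha_k^{\min}$, obtain $x_{k+1}$ and $\mathcal F_{k+1}$ from a restoration phase, increase $k$, and go to Step 1.

*Step 3.* Accept $\alpha$ if (2.7) holds, $(\theta_k(\alpha),m_k(\alpha))\notin\mathcal F_k$, and one of the following holds:

- (a) (2.5) and (2.6) are satisfied;
- (b) (2.5) fails and $(\theta_k(\alpha),m_k(\alpha))\notin D_k$.

Otherwise halve $\alpha$ and go to Step 2.

*Step 4.* Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_ks_k$. Set $\mathcal F_{k+1}=\mathcal F_k$ in case (a) and $\mathcal F_{k+1}=\mathcal F_k\cup D_k$ in case (b). Increase $k$ and go to Step 1.

**Algorithm A.** (*Regrouping without a filter*) Use the same starting points, groups and directions. Accept the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ that satisfies (2.6) and (2.7).

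Algorithm F with $\eta\equiv\infty$ is our reading of the method of [1]. That paper describes the filter twice, with different margins, and does not fix the line search. We use the margins of its Step 4, and follow [7] for backtracking and the order of the tests. The counterexample in Section 4 does not depend on these choices of margins and order. No run considered below calls the restoration phase, so our results hold for every restoration procedure.

## 3. Cycling and complexity properties of the algorithms

**Assumption 1.** The map $c:R^n\to R^n$ is twice continuously differentiable. There are $L,\mu>0$ with $L\le\mu^2$ such that, for all $x,y$,

$$\|J(x)^{-1}\|\le1/\mu,\qquad \|J(x)-J(y)\|\le L\|x-y\|.$$

The condition $L\le\mu^2$ is a normalization. Multiplying $c$ by $L/\mu^2$ achieves it and turns $\rho_0$ into the Kantorovich number. The iterates do not change if the cap is rescaled accordingly. Taylor's theorem gives

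$$\|r_k(\alpha)-(1-\alpha)r_k\|\le\tfrac12\alpha^2\rho_k^2. \tag{3.8}$$

In particular, undamped Newton converges quadratically once $\rho_k\le1$.

Let $N_F(\eta,h)$ be the supremum of the first index $k$ with $\rho_k\le1$, over all runs of Algorithm F with cap $\eta$ and $\rho_0\le h$ on systems satisfying Assumption 1. It is infinite if some run never reaches $\rho_k\le1$. Define $N_A(\eta,h)$ likewise. Unless called absolute, constants may depend on $n,n_0,\delta,\tau,\gamma_\theta,\gamma_m$.

We first show how to prescribe a cycle of damped Newton steps.

**Lemma 1.** *There is an absolute constant $C_1\ge2$ with the following property. Let $n\ge2$ and $\alpha\in(0,1]$. Suppose $r,r'\in R^n$ satisfy $\|r\|=\|r'\|=\rho>0$, $r^Tr'\ge0$ and*

$$\alpha\rho\le\|r'-r\|\le(\alpha\rho)^2/C_1. \tag{3.9}$$

*Then there are a smooth system satisfying Assumption 1 and points $x,x'$ such that:*

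1. *$c(x)=r$, $c(x')=r'$, and $c$ is affine near each of the two points;*
2. *the Newton steps $s,s'$ at these points satisfy $x+\alpha s=x'$ and $x'+\alpha s'=x$;*
3. *for $\lambda\ge2$, $c(x+\lambda\alpha s)=r+\lambda(r'-r)$ and $c(x'+\lambda\alpha s')=r'+\lambda(r-r')$.*

**Proof.** We use a standard twist map. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac13,\infty)$. For a skew-symmetric $\Omega$ with $\|\Omega\|\le\pi$, put

$$T_\Omega(y)=\exp(\chi(\|y\|)\Omega)\,y.$$

This map preserves norms, so its inverse is $T_{-\Omega}$. It equals $e^\Omega y$ near $0$ and $y$ for $\|y\|\ge\frac13$. Its first and second derivatives are bounded by an absolute constant $C_0\ge1$. The rotation $e^\Omega$ can be chosen to send any given unit vector to any other.

Let $z=(r+r')/2$, $d=r'-r$ and $p=d/\|d\|$. Then $z\perp d$ and $\|z\|^2=\rho^2-\|d\|^2/4\ge\rho^2/2$. Define $\ell>0$ by

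$$\ell^2(1-\alpha^2/4)=\alpha^2\|z\|^2. \tag{3.10}$$

Thus $\ell^2\ge\alpha^2\rho^2/2$. By the first inequality in (3.9), the right side of (3.10) is at most $\|d\|^2(1-\alpha^2/4)$, so $\ell\le\|d\|$.

Let $M$ be the linear map that fixes $p^\perp$ and multiplies $p$ by $\|d\|/\ell$. Then $\|M^{-1}\|=1$ and $\|M\|=\|d\|/\ell$. We have $M^{-1}r=z-\ell p/2$ and $M^{-1}r'=z+\ell p/2$, and by (3.10) both have norm $\ell/\alpha$. Hence we can choose $\Omega,\Omega'$ with

$$e^{\Omega}p=-\frac\alpha\ell M^{-1}r,\qquad e^{\Omega'}p=\frac\alpha\ell M^{-1}r'.$$

Put $x=-\ell p/2$ and $x'=\ell p/2$. On the ball of radius $\ell/3$ about $x$, let $G(y)=x+\ell T_\Omega((y-x)/\ell)$. Define $G$ in the same way about $x'$, using $\Omega'$. Outside these two disjoint balls let $G(y)=y$. Finally set

$$c(y)=z+MG(y).$$

Assertion 1 is immediate. Since $J(x)=Me^\Omega$, we get $\alpha s=-\alpha e^{-\Omega}M^{-1}r=\ell p$. Similarly $\alpha s'=-\ell p$, which proves assertion 2. The points in assertion 3 lie outside both balls, where $c(y)=z+My$, and this gives the stated values.

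Assumption 1 holds with $\mu=1/C_0$ and

$$L=\frac{C_0\|d\|}{\ell^2}\le\frac{2C_0\|d\|}{(\alpha\rho)^2}\le\frac{2C_0}{C_1},$$

provided we take $C_1=2C_0^3$. □

A *symmetric rule* assigns to each residual vector a nonempty proper subset $S_1$ of the indices. It is required to commute with permutations of the equations whenever the residuals have distinct absolute values. The sorting rule is symmetric. So is the rule that puts the smallest residuals in the objective.

**Theorem 1.** *Let $n\ge2$ and $\eta\equiv\infty$. For every symmetric rule there is a smooth system satisfying Assumption 1 on which Algorithm F alternates forever between two points that are not solutions. For the sorting rule, an open set of starting points enters this cycle.*

**Proof.** Let $\rho=2C_1$, and let $r$ be the positive multiple of $(1,\varepsilon,\dots,\varepsilon^{n-1})$ with norm $\rho$. Let $\zeta$ be the sum of the squares of its last $n-1$ entries. Then $\zeta\to0$ as $\varepsilon\to0$, and we take $\varepsilon$ small enough for the inequalities below.

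Choose an index $j$ that the rule, applied to $r$, separates from index $1$. Obtain $r'$ by exchanging entries $1$ and $j$. Then $r^Tr'>0$ and $\rho\le\|r'-r\|\le2\rho=\rho^2/C_1$. Apply Lemma 1 with $\alpha=1$ and start at $x$. By symmetry of the rule, the numbers $m_k,\theta_k,m_k(1),\theta_k(1)$ are the same at $x$ and at $x'$.

Suppose $1\in S_1$ at $x$. Then $m_k\ge\rho^2-\zeta$, $\theta_k\le\zeta$ and $m_k(1)\le\zeta$. Both (2.5) and (2.6) hold strictly at $\alpha=1$. Every unit step is accepted in case (a), and the filter stays empty.

Suppose $1\in S_2$ at $x$. Then $\theta_k\ge\rho^2-\zeta$, $m_k\le\zeta$ and $\theta_k(1)\le\zeta$. So (2.5) fails and $\theta_k(1)<(1-\gamma_\theta)\theta_k$. All the sets $D_k$ coincide, and the trial pair lies outside them. Every unit step is accepted in case (b).

The sorting rule falls under the first case. Since $c$ is affine near $x$, the unit step from any nearby point lands exactly on $x'$. It is accepted because the groups are unchanged and the inequalities are strict. □

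The next theorem shows how tight a cap must be to exclude cycles.

**Theorem 2.** *Let $2\le n_0\le n-1$. There is a constant $C\ge9$ such that the following hold for every $\rho\ge C$.*

1. *If $\eta(\rho)\ge C\rho^{4/3}$, Algorithm A has a two-cycle with residual norm $\rho$ on some system satisfying Assumption 1.*
2. *If $\eta(\rho)\ge C$, the same is true of Algorithm F.*

**Proof.** For $0\le b<a$, to be chosen, let

$$r=(R,\dots,R,\ a,\ -b,\ 0,\dots,0),\qquad r'=(R,\dots,R,\ -b,\ a,\ 0,\dots,0).$$

Here $R>0$ occurs $n_0-1$ times and is determined by $\|r\|=\rho$. In both parts we will have $R>b$ and $a+b\le\rho$. Consequently

$$r^Tr'=\rho^2-(a+b)^2\ge0,\qquad \|r'-r\|=\sqrt2(a+b),$$

and the sorting rule puts the entries $R$ and $a$ in the objective.

We will choose a power $\alpha$ of $\frac12$ satisfying (3.9), apply Lemma 1, and start at $x$. At either point of the cycle,

$$\theta_k=b^2,\qquad \theta_k(\alpha)=a^2,\qquad m_k(\alpha)=m_k-(a^2-b^2). \tag{3.11}$$

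Every earlier trial step size has the form $\lambda\alpha$ with $\lambda\ge2$. At such a trial point the two changing entries are $a-\lambda(a+b)$ and $-b+\lambda(a+b)$. Hence $m_k(\lambda\alpha)\ge m_k$ and $\theta_k(\lambda\alpha)\ge\theta_k$. The trial violates (2.6) and its pair lies in $D_k$, so both algorithms reject it. It remains to make $\alpha$ acceptable.

*Part 1.* Choose a power $\alpha$ of $\frac12$ with

$$(2C_1/\rho)^{2/3}\le\alpha<2(2C_1/\rho)^{2/3}.$$

For $\rho\ge16C_1$ we have $\alpha<\frac12$. Put $b=0$ and $a=\sqrt\alpha\,\rho$. Then $\|r'-r\|=\sqrt{2\alpha}\,\rho$, and (3.9) follows from $\alpha^{3/2}\rho\ge2C_1$.

By (3.11), $m_k(\alpha)=(1-\alpha)m_k$, so (2.6) holds. Also

$$\theta_k(\alpha)=\alpha\rho^2<2(2C_1)^{2/3}\rho^{4/3}.$$

Thus (2.7) holds if $C$ is large enough.

*Part 2.* Define the constants

$$\beta=\max\{1,\sqrt{2/\delta}\},\qquad t=20\beta C_1,\qquad b=\beta t,\qquad a=2b.$$

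For large $\rho$ we have $R>b$ and $a+b\le\rho$, and there is a power $\alpha$ of $\frac12$ with $t/2<\alpha\rho\le t$. Condition (3.9) holds because $t\le3\sqrt2\,b\le5\beta t=t^2/(4C_1)$.

Since $2\alpha^2m_k\le2t^2\le\delta b^2$, condition (2.5) fails. By (3.11),

$$m_k(\alpha)=m_k-3b^2<m_k-\gamma_m\theta_k.$$

All the sets $D_k$ coincide, so the trial pair lies outside $D_k$ and outside the filter. If $C\ge4b^2$, the starting point and the step satisfy the cap. Finally, for large $\rho$,

$$\alpha_k^{\min}\le\frac{b^2}{2(\rho^2-b^2)}<\frac t{2\rho}<\alpha.$$

The step is therefore accepted in case (b) at every iteration. □

We now show that both thresholds have the right order. Put

$$q=n_0/n,\qquad \nu=\min\{1,\ 2(1-2\tau)\sqrt q\}.$$

The sorting rule gives $m_k\ge q\rho_k^2$. Fix $\kappa>0$ so small that

$$\kappa^{3/4}\le\tau q,\qquad 2\sqrt\kappa\le\min\{\nu^2,q,\tfrac12\},\qquad \delta\kappa<2q(1-\gamma_\theta). \tag{3.12}$$

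**Lemma 2.** *Under Assumption 1, the following hold for $\alpha\in(0,1]$.*

1. *Conditions (2.6) and (2.7) hold whenever*
$$\alpha\le\bar\alpha_k:=\min\{1,\ \nu/\rho_k,\ 2\sqrt{\eta(\rho_k)}/\rho_k^2\}.$$
2. *If $\alpha\rho_k\le1$, then $\|r_k(\alpha)\|^2\le(1-\alpha/2)\rho_k^2$.*
3. *If $\eta(\rho_k)\le\kappa\max\{1,\rho_k\}^{4/3}$ and $\alpha$ satisfies (2.6) and (2.7), then $\|r_k(\alpha)\|^2\le(1-\tau q\alpha)\rho_k^2$.*

**Proof.** Drop the index $k$ and write $\eta=\eta(\rho)$. By (3.8),

$$\sqrt{m(\alpha)}\le(1-\alpha)\sqrt m+\tfrac12\alpha^2\rho^2,\qquad \sqrt{\theta(\alpha)}\le(1-\alpha)\sqrt\theta+\tfrac12\alpha^2\rho^2.$$

If $\alpha\le\bar\alpha$, the term $\frac12\alpha^2\rho^2$ is at most $\alpha(1-2\tau)\sqrt m$ and at most $\alpha\sqrt\eta$. This proves assertion 1. If $\alpha\rho\le1$, then (3.8) gives $\|r(\alpha)\|\le(1-\alpha/2)\rho$, which proves assertion 2.

For $\rho\le1$, assertion 3 follows from assertion 2. Let $\rho>1$ and put $\Delta=\theta(\alpha)-\theta$. By (2.6), the objective falls by at least $2\tau q\alpha\rho^2$. So it suffices to prove $\Delta\le\tau q\alpha\rho^2$.

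We may assume $\Delta>0$. Then (2.7) gives $\theta<\theta(\alpha)\le\eta$, and hence

$$\Delta\le\eta,\qquad \Delta=\big(\sqrt{\theta(\alpha)}-\sqrt\theta\big)\big(\sqrt{\theta(\alpha)}+\sqrt\theta\big)\le\alpha^2\rho^2\sqrt\eta.$$

The geometric mean of these two bounds is $\eta^{3/4}\alpha\rho\le\kappa^{3/4}\alpha\rho^2\le\tau q\alpha\rho^2$. □

**Theorem 3.** *Let $1\le n_0\le n-1$, and let Assumption 1 and (3.12) hold. Run Algorithm A with $\eta(\rho)=\kappa\rho^{4/3}$, or Algorithm F with $\eta\equiv\kappa$. Then restoration is never called, and the iterates reach or converge to a solution. Eventually $\alpha_k=1$ and $\rho_{k+1}\le\rho_k^2/2$. For $h\ge1$ and the respective caps,*

$$N_A(\eta,h)=O(h^{4/3}),\qquad N_F(\eta,h)=O(h^2).$$

**Proof.** Let $\hat\alpha_k$ be the largest member of $\{1,\frac12,\frac14,\dots\}$ not exceeding $\bar\alpha_k$. Thus $\hat\alpha_k>\bar\alpha_k/2$. We first prove

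$$\alpha_k\ge\hat\alpha_k,\qquad \rho_{k+1}^2\le(1-\tau q\alpha_k)\rho_k^2. \tag{3.13}$$

For Algorithm A this is Lemma 2. For Algorithm F we prove it by induction, together with

$$\theta_k\le\kappa,\qquad \theta+m>\rho_k^2\ \text{ for all }(\theta,m)\in\mathcal F_k. \tag{3.14}$$

Statement (3.14) holds for $k=0$. Assume it at iteration $k$.

If $\hat\alpha_k<1$, then $\bar\alpha_k<1$. Since $\nu^2\ge2\sqrt\kappa$, this gives $\rho_k^2>2\sqrt\kappa$ and $\nu\rho_k>2\sqrt\kappa$. Hence $\bar\alpha_k\rho_k^2=2\sqrt\kappa$, and

$$\hat\alpha_k\rho_k^2>\sqrt\kappa. \tag{3.15}$$

We have $\alpha_k^{\min}<1$ and $\alpha_k^{\min}\le\kappa/(2q\rho_k^2)\le\sqrt\kappa/\rho_k^2$. So $\hat\alpha_k>\alpha_k^{\min}$ in every case.

Next we claim that if $\hat\alpha_k\le\alpha\le1$ and (2.5) fails, then

$$\alpha\rho_k<1,\qquad \|r_k(\alpha)\|^2<\theta+m\ \text{ for all }(\theta,m)\in D_k. \tag{3.16}$$

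Failure of (2.5) gives $\alpha^2\rho_k^2\le\delta\kappa/(2q)<1-\gamma_\theta$. Every pair in $D_k$ satisfies

$$\theta+m\ge\max\{\rho_k^2-2\theta_k,\ (1-\gamma_\theta)\theta_k\}\ge(1-\gamma_\theta)\rho_k^2/4,$$

where the last inequality follows by comparing $\theta_k$ with $\rho_k^2/4$. If $\alpha=1$, then $\|r_k(1)\|^2\le\rho_k^4/4<(1-\gamma_\theta)\rho_k^2/4$. If $\alpha<1$, then Lemma 2 and (3.15) give

$$\|r_k(\alpha)\|^2<\rho_k^2-\tfrac12\sqrt\kappa\le\rho_k^2-2\kappa\le\rho_k^2-2\theta_k.$$

This proves (3.16).

By Lemma 2, the trial $\hat\alpha_k$ satisfies (2.6) and (2.7) and reduces the residual norm. Its pair lies outside $\mathcal F_k$ by (3.14). If (2.5) fails, its pair lies outside $D_k$ by (3.16). So a step $\alpha_k\ge\hat\alpha_k$ is accepted without restoration.

The decrease in (3.13) follows from assertion 3 of Lemma 2 in case (a), and from assertion 2 in case (b). Sorting minimizes the violation among groupings of the given sizes, so $\theta_{k+1}\le\theta_k(\alpha_k)\le\kappa$. The rest of (3.14) at $k+1$ follows from $\rho_{k+1}\le\rho_k$ and (3.16). The induction is complete.

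Let $p=4/3$ for Algorithm A and $p=2$ for Algorithm F. In both cases $\bar\alpha_k\ge2\sqrt\kappa\min\{1,\rho_k^{-p}\}$. While $\rho_k\ge1$, (3.13) gives

$$\rho_{k+1}^p\le\big(1-\tfrac p2\tau q\alpha_k\big)\rho_k^p\le\rho_k^p-\tfrac p2\tau q\sqrt\kappa.$$

This proves the iteration bounds. Afterwards $\rho_k$ decreases geometrically, so eventually $\bar\alpha_k=1$ and (3.8) gives the quadratic rate. Since $\|s_k\|\le\rho_k/\mu$, the iterates converge. □

A tight cap has a cost, which the next lemma quantifies.

**Lemma 3.** *Let $1\le n_0\le n-1$ and $3\le W\le h/(8\sqrt{n_0})$. If $\eta(\rho)\le W^2$ for all $\rho\in[h/4,h]$, then*

$$N_A(\eta,h)\ge\frac{h^2}{288W},\qquad N_F(\eta,h)\ge\frac{h^2}{96W^2}.$$

**Proof.** Put $\omega=1/3$ for Algorithm A and $\omega=1/W$ for Algorithm F. Choose a smooth $\varphi:R\to R$ with bounded derivative, $|\varphi''|\le\omega$, and $\varphi(\xi)=\omega\xi^2/2$ on $[0,h]$. Let $K\ge\max\{1,\sup|\varphi'|\}$ and $u=(e_1+\dots+e_{n_0})/\sqrt{n_0}$, where the $e_i$ are the coordinate vectors. Define

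$$c_i(x)=x_i\quad(i<n),\qquad c_n(x)=Kx_n+\varphi(u^Tx).$$

The first $n-1$ entries of $J^{-1}y$ are those of $y$. The last is $(y_n-\varphi'\,u^Ty)/K$, which has modulus at most $\sqrt2\|y\|$. So Assumption 1 holds with $\mu^2=1/3$ and $L=\omega\le1/3$.

Start at the point whose residual is $(h/2)u$. If $r_k=v_ku+w_ke_n$ with $0\le v_k\le h/2$, then

$$r_k(\alpha)=(1-\alpha)v_ku+\big[(1-\alpha)w_k+\tfrac12\omega\alpha^2v_k^2\big]e_n. \tag{3.17}$$

Suppose $v_k\ge h/4$ and $0\le w_k\le W$. Then $v_k/\sqrt{n_0}\ge2W$, so $S_1^k=\{1,\dots,n_0\}$, $m_k=v_k^2$ and $\theta_k=w_k^2$. Also $\rho_k\in[h/4,h]$. Hence every accepted step has $0\le w_{k+1}\le W$.

We check that Algorithm F does not call restoration at such an iterate. Assume inductively that every pair in $\mathcal F_k$ has $m>v_k^2$. Then every trial pair lies outside $\mathcal F_k$. By (3.17), every trial also satisfies (2.6).

- If $w_k=0$, then $\alpha_k^{\min}=0$, (2.5) always holds, and (2.7) holds for small $\alpha$. A step is accepted in case (a).
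- If $w_k>0$, then (2.7) holds for $\alpha\le2w_kW/v_k^2$, and this bound is at most $\frac12$. The first trial not exceeding the bound, and every earlier trial, has $\alpha>w_k^2/v_k^2>\alpha_k^{\min}$. For these trials $m_k(\alpha)\le(1-\alpha)v_k^2<m_k-\gamma_m\theta_k$. One of them is therefore accepted, and every pair in $D_k$ has $m>v_{k+1}^2$.

In both cases the inductive assumption persists.

For either algorithm, let $N$ be the first index with $v_N<h/4$. We have $\rho_k>1$ for $k<N$, and we may assume $N$ finite. Put $d_k=\alpha_kv_k=v_k-v_{k+1}$. Then

$$h/4\le\sum_{k<N}d_k\le h/2,\qquad \sum_{k<N}\alpha_k\le2.$$

Summing the recurrence for $w_k$ in (3.17) gives

$$\frac\omega2\sum_{k<N}d_k^2=w_N+\sum_{k<N}\alpha_kw_k\le3W.$$

By the Cauchy–Schwarz inequality, $(h/4)^2\le6NW/\omega$. Hence $N\ge\omega h^2/(96W)$. □

The main result follows.

**Theorem 4.** *Fix $2\le n_0\le n-1$ and the parameters of Section 2. As $h\to\infty$,*

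$$\inf_\eta N_F(\eta,h)=\Theta(h^2),\qquad \inf_\eta N_A(\eta,h)=\Theta(h^{4/3}).$$

*The infima range over all caps, which may be discontinuous and may depend on $h$. The caps of Theorem 3 attain these orders.*

**Proof.** Theorem 3 gives the upper bounds. Let $C$ be the constant of Theorem 2, let $h$ be large, and let $\eta$ be any cap.

If $\eta(\rho)\ge C$ for some $\rho\in[h/4,h]$, then $N_F(\eta,h)=\infty$ by Theorem 2. Otherwise Lemma 3 with $W=\sqrt C$ gives $N_F(\eta,h)\ge h^2/(96C)$.

If $\eta(\rho)\ge C\rho^{4/3}$ for some $\rho\in[h/4,h]$, then $N_A(\eta,h)=\infty$. Otherwise Lemma 3 with $W=\sqrt C\,h^{2/3}$ gives $N_A(\eta,h)\ge h^{4/3}/(288\sqrt C)$. □

## 4. Concluding remarks and an example

The cycles and lower bounds also hold when $B_k$ is the exact Hessian of the Lagrangian, with multipliers from (2.4) and initial multiplier zero. In the cycles, $c$ is affine near every iterate. In Lemma 3 the objective equations are linear and the multipliers remain zero. In both cases the exact Hessian equals $2J_1^TJ_1$.

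The following example refutes [1, Theorem 2] directly, with the tests as printed there.

**Example 1.** Let $n=2$, $n_0=1$, and

$$\phi(t)=\frac{23t-10t^3+3t^5}{16},\qquad \psi(t)=\frac{11+6t^2-t^4}{16},$$

$$c(t,y)=\begin{pmatrix}y+\psi(t)+\phi(t)\\ y+\psi(t)-\phi(t)\end{pmatrix}.$$

Then $\det J=2\phi'(t)=1+\frac{15}8(1-t^2)^2\ge1$, and the unique solution is $(0,-11/16)$. All second derivatives of $c$ vanish at $t=\pm1$. There, (2.4) with the exact Hessian gives the Newton step for any multiplier.

| Point | $c$ | Rows of $J$ | $S_1$ | $s_k$ | $\theta_k$ | $m_k$ | $m_k(1)$ |
|---|---|---|---|---|---|---|---|
| $(1,0)$ | $(2,0)$ | $(1,1),\ (0,1)$ | $\{1\}$ | $(-2,0)$ | 0 | 4 | 0 |
| $(-1,0)$ | $(0,2)$ | $(0,1),\ (-1,1)$ | $\{2\}$ | $(2,0)$ | 0 | 4 | 0 |

Each unit step reduces the current objective to zero, so it is also an exact line search step. It satisfies [1, (2.6)–(2.9)] for all admissible parameters. The iterates therefore alternate between the two points.

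The iterates, steps and Hessians are bounded, and the gradients of the equations are linearly independent. Thus the assumptions of [1] hold, with their rank condition read as independence of the constraint gradients. Yet the reduced gradient has norm $4$ at every iterate, contrary to [1, (3.17)].

The argument in [1] breaks in its Lemma 3, which carries a decrease of the objective through the regrouping. Sorting maximizes the objective at the new point, and can undo the whole decrease.

Theorem 4 concerns caps that depend on the current residual norm. It does not cover caps that adapt to the history of the run, second-order corrections, quasi-Newton matrices, or the variant in [8]. The lower bounds use the fact that Assumption 1 places no upper bound on $\|J\|$. In unnormalized units, the caps of Theorem 3 require an upper estimate of $L/\mu^2$. For $n_0=1$, Theorems 1 and 3 and Lemma 3 apply, but we have not determined the best cap.

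## References

[1] P.Y. Nie, M.Y. Lai, S.J. Zhu, P.A. Zhang, A line search filter approach for the system of nonlinear equations, Computers and Mathematics with Applications 55 (2008) 2134–2141.

[2] M.J.D. Powell, A hybrid method for nonlinear equations, in: P. Rabinowitz (Ed.), Numerical Methods for Nonlinear Algebraic Equations, Gordon and Breach, London, 1970.

[3] R.H. Byrd, M. Marazzi, J. Nocedal, On the convergence of Newton iterations to non-stationary points, Mathematical Programming 99 (2004) 127–148.

[4] B. Polyak, A. Tremba, New versions of Newton method: step-size choice, convergence domain and under-determined equations, Optimization Methods and Software 35 (2020) 1272–1303.

[5] P.Y. Nie, A null space method for solving system of nonlinear equations, Applied Mathematics and Computation 149 (2004) 215–226.

[6] R. Fletcher, S. Leyffer, Nonlinear programming without a penalty function, Mathematical Programming 91 (2002) 239–269.

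[7] A. Wächter, L.T. Biegler, Line search filter methods for nonlinear programming: Motivation and global convergence, SIAM Journal on Optimization 16 (2005) 1–31.

[8] Z. Jin, Y. Wang, An improved line search filter method for the system of nonlinear equations, Journal of Applied Mathematics 2012 (2012), Article ID 273141.

[9] R.H. Bielschowsky, F.A.M. Gomes, Dynamic control of infeasibility in equality constrained optimization, SIAM Journal on Optimization 19 (2008) 1299–1325.

[10] N.I.M. Gould, Ph.L. Toint, Nonlinear programming without a penalty function or a filter, Mathematical Programming 122 (2010) 155–196.

[11] R.M. Chamberlain, Some examples of cycling in variable metric methods for constrained minimization, Mathematical Programming 16 (1979) 378–383.

[12] U. Ascher, M.R. Osborne, A note on solving nonlinear equations and the natural criterion function, Journal of Optimization Theory and Applications 55 (1987) 147–152.

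[13] N. Yudin, A. Gasnikov, Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355, 2026.

[14] W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, arXiv:1309.7922, 2013.
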